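# Error estimates for reachable sets of controlled diffusions under almost sure state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of states from which a controlled diffusion can reach a compact target while staying in a closed set, almost surely or with arbitrarily small expected violation. The coefficients are bounded, Lipschitz in space and $\frac12$-Hölder in time. No ellipticity, controllability or boundary regularity is assumed. We introduce a finite elimination scheme on an implicit semi-Lagrangian stencil. Its output contains all reachable grid points, and it lies in the reachable set of the problem whose dynamics, target and constraints are enlarged by $O(h^\alpha+\Delta x/h)$. A suitable stencil gives any $\alpha<1/4$, in every dimension, with a constant independent of the horizon and of the two sets. No $\alpha>1/4$ is possible for this scheme. Hausdorff convergence follows. Under an additional tangency condition, the same order holds for the value function of an almost sure maximum cost. We also give a smooth example in which thresholding the time-discrete value function is at best logarithmically accurate.

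**Keywords:** stochastic reachability, state constraints, viability, maximum cost, semi-Lagrangian scheme, error estimate.

## 1. Introduction

Let $X$ solve the controlled equation
$$dX(s)=b(s,X(s),u(s))\,ds+\sigma(s,X(s),u(s))\,d\mathcal B(s),\qquad X(t)=x. \tag{1.1}$$
We ask from which points $x$ it can be kept in a set $\mathcal K$ and brought to a target $\mathcal C$ at time $T$. Bokanowski, Picarelli and Zidani [6] describe this backward reachable set $\mathcal R_t$ as the zero set of
$$v(t,x)=\inf_u\mathbb E\Big[d_{\mathcal C}(X(T))\vee\max_{s\in[t,T]}d_{\mathcal K}(X(s))\Big]. \tag{1.2}$$
When optimal controls exist, $x\in\mathcal R_t$ means exactly that both requirements can be met with probability one. These authors approximate $v$ with an error $O(h^{1/4}+\Delta x/h)$, where $h$ and $\Delta x$ are the time and space steps, and then draw $\mathcal R_t$ with a small threshold.

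An estimate for $v$ says little about its zero set, because $v$ may vanish to infinite order along $\mathcal R_t$. The set itself obeys a geometric equation [18], in which only controls whose noise is tangent to the boundary take part. That equation is nonconvex, and its Hamiltonian is in general discontinuous and may be infinite. The usual error theory does not apply to it.

In this paper we estimate the error on the set. We construct finite sets $\mathcal S_t^\delta$ such that, on the grid,
$$\mathcal R_t\subset\mathcal S^\delta_t\subset\mathcal R^{\kappa\delta}_t,\qquad \delta=\kappa\Big(h^\alpha+\frac{\Delta x}{h}\Big), \tag{1.3}$$
for any prescribed $\alpha<1/4$ and small $\delta$. Here $\mathcal R^\delta$ is the reachable set for data enlarged by $\delta$. The assumptions are those of the error analysis in [6], together with compactness of the target. Estimate (1.3) is a backward error bound. It always implies Hausdorff convergence, and it gives a Hausdorff rate whenever the sensitivity of $\mathcal R_t$ to the data is known.

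For deterministic systems, elimination with enlarged dynamics is Saint-Pierre's viability algorithm [17]. Rieger [16] obtained rates for it under a shadowing hypothesis. Viable sets of diffusions are characterized in [2, 3, 8], and rates for value functions go back to Krylov [13]; see also [4, 15]. Among quantitative results on related problems, Deckelnick [10] treats a scheme for level set mean curvature flow, and Bénézet, Nefzaoui-Blanchard and Pulido [5] treat quantile hedging in a complete market. Gim, Yang and Kim [11] give a posteriori bounds for probabilistic reachable sets with uniformly elliptic noise. We know of no earlier error bound for almost sure reachable sets of general controlled diffusions.

The proof uses Krylov's idea of mollifying a subsolution, of the equation for one inclusion and of the scheme for the other. It also uses distance functions as in [1], and a double regularization in the spirit of [14]. Mollification does not preserve the geometric inequality. The main observation is that it does so near a contact point. There the distance function is forced to be so flat that a small tilt of the noise turns the geometric inequality into a linear one with constant coefficients. A continuity argument then shows that it is enough to exclude contacts.

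Section 2 sets up the problem, and Section 3 derives the geometric properties of the value function. Section 4 defines the scheme, and Section 5 proves the error bounds. Section 6 contains two examples. A stability result is proved in Appendix A.

## 2. Formulation of the problem

### 2.1. Setting and preliminary results

The state lies in $\mathbb R^d$ and the Brownian motion $\mathcal B$ in $\mathbb R^p$. Controls are progressively measurable, with values in a compact subset $U$ of a Euclidean space. Matrices carry the Frobenius norm. We write $z=(t,x)$, and $A_t$ is the section at time $t$ of a space-time set $A$. The distance to the empty set is $+\infty$. We assume throughout:

**(H1)** $b$ and $\sigma$ are continuous, $|b|,|\sigma|\le M$, and
$$|b(t,x,u)-b(s,y,u)|+|\sigma(t,x,u)-\sigma(s,y,u)|\le M\big(|x-y|+|t-s|^{1/2}\big).$$

**(H2)** $\mathcal C$ is compact, $\mathcal K$ is closed, and both are nonempty.

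For $0\le\delta\le1$, let $\mathcal C^\delta,\mathcal K^\delta$ be the closed $\delta$-neighborhoods of these sets, and put
$$F^\delta(z)=\{(b(z,u)+\beta,\ \sigma(z,u)+E):\ u\in U,\ |\beta|\le\delta,\ |E|\le\delta\}.$$
The *$\delta$-system* is (1.1) with these coefficients and with control $(u,\beta,E)$. Let $v^\delta$ be its value function (1.2) for the sets $\mathcal C^\delta,\mathcal K^\delta$. Define
$$\mathcal R^\delta=\{v^\delta=0\}\subset[0,T]\times\mathbb R^d,\qquad \mathcal R=\mathcal R^0 .$$

The function $v^\delta$ is continuous [6, Proposition 2.2]. We use the following two consequences of the dynamic programming principle [6, Theorem 3.1]. For $t\le s\le T$,
$$v^\delta(t,x)\ge\inf\mathbb E\,v^\delta(s,X(s)), \tag{2.1}$$
where the infimum is over controls of the $\delta$-system. For every such control, and every stopping time $\tau\le T$ with $X\in\mathcal K^\delta$ on $[t,\tau]$,
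$$v^\delta(t,x)\le\mathbb E\,v^\delta(\tau,X(\tau)). \tag{2.2}$$

**Proposition 2.1.** *There is $C_0=C_0(M)$ such that*
$$\operatorname{dist}(x,\mathcal R^\delta_s)\le C_0\sqrt{s-t}\qquad\text{for }x\in\mathcal R_t^\delta,\quad t\le s\le (t+1)\wedge T. \tag{2.3}$$
*The sets $\mathcal R^\delta$ are compact and decrease to $\mathcal R$ as $\delta\downarrow0$.*

*Proof.* By Markov's inequality, under any control $X(s)$ lies in the closed ball of center $x$ and radius $C_0\sqrt{s-t}$ with probability at least $1/2$. By (2.1), the minimum of $v^\delta(s,\cdot)$ on this ball is zero. This proves (2.3), and compactness follows from $\mathcal R_T^\delta\subset\mathcal C^\delta$. Finally, $v^\delta$ is nonincreasing in $\delta$, and Gronwall's lemma gives $v^0\le v^\delta+C(M,T)\delta$. ∎

### 2.2. Summary of the main results

The main result is Theorem 5.1, which proves (1.3) with $\alpha=m/(4m+2)$ for a stencil of degree $2m+1$. The nodes used in [6] give $\alpha=1/6$ for every $p$, and every $\alpha<1/4$ when $p=1$. Proposition 6.1 shows that the theorem fails for $\alpha>1/4$. The endpoint $\alpha=1/4$ is left open.

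Under the tangency condition (H3), Corollary 5.4 gives a uniform error bound of the same order for an almost sure maximum cost. Proposition 6.2 compares the scheme with thresholding on a planar example.

## 3. The HJB equation and viability

### 3.1. Viable sets

Test functions are smooth, and $D,D^2$ denote derivatives in $x$. Set
$$\mathcal L^{b,\sigma}\phi=\partial_t\phi+b\cdot D\phi+\tfrac12\operatorname{Tr}(\sigma\sigma^TD^2\phi),$$
and consider the equation
$$-\min_{(b,\sigma)\in F^\delta(z)}\mathcal L^{b,\sigma}v=0. \tag{3.1}$$
A *forward minimum* at $(t,x)$ is a local minimum relative to times $s\ge t$. A lower semicontinuous $v$ is a *forward supersolution* if $\min_{F^\delta(z)}\mathcal L^{b,\sigma}\phi(z)\le0$ whenever $v-\phi$ has a forward minimum at $z=(t,x)$ with $t<T$.

By the standard application of Itô's formula, (2.1) makes $v^\delta$ a forward supersolution. Likewise, (2.2) makes it a viscosity subsolution for $x\in\operatorname{int}\mathcal K^\delta$.

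*Definition 3.1.* A closed set $A$ is *$\delta$-viable at* $z\in A$ if, whenever $\phi|_A$ has a forward minimum at $z$, there is $(b,\sigma)\in F^\delta(z)$ with
$$\sigma^TD\phi(z)=0,\qquad \mathcal L^{b,\sigma}\phi(z)\ge0 .$$

The next lemma is a version of the known viability criterion [3, 8].

**Lemma 3.2.** *(i) The zero set of a nonnegative forward supersolution of (3.1) is $\delta$-viable at each of its points with $t<T$. This applies to $\mathcal R^\delta$.*

*(ii) Let $Q\subset[0,s_1]\times\operatorname{int}\mathcal K^\delta$ be compact and $\delta$-viable at its points with $t<s_1$, where $s_1\le T$. If $v^\delta(s_1,\cdot)\le c$ on $Q_{s_1}$, then $v^\delta\le c$ on $Q$.*

*Proof.* (i) Let $v$ be the supersolution, and let $\phi$ have a forward minimum on $\{v=0\}$ at $z$. We may assume that the minimum is strict and that $\phi(z)=0$. The same is then true of $\phi_\lambda=\phi-\lambda\phi^2$, for $\lambda>0$.

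Minimize $jv+\phi_\lambda$ over a small closed forward half ball at $z$. The minimizers tend to $z$ as $j\to\infty$, and they are forward minima. The supersolution inequality gives, in the limit,
$$\max_{F^\delta(z)}\big[\mathcal L^{b,\sigma}\phi(z)-\lambda|\sigma^TD\phi(z)|^2\big]\ge0 .$$
Let $\lambda\to\infty$ and use the compactness of $F^\delta(z)$.

(ii) Extend the coefficients to $t\in[-1,0]$ by their values at $t=0$. This extends $v^\delta$. Choose a bounded open set $\mathcal O\subset\mathcal K^\delta$ containing all sections of $Q$, and a bound $c'\ge c$ for $v^\delta$ on $[-1,s_1]\times\overline{\mathcal O}$.

The function equal to $c$ on $Q$ and to $c'$ elsewhere is a lower semicontinuous supersolution, by Definition 3.1. It dominates $v^\delta$ on the terminal and lateral boundary of the cylinder. By the parabolic comparison principle [9, Section 8], it dominates $v^\delta$ inside. ∎

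**Lemma 3.3.** *Let $t<T$, $\mathcal R_t^\delta\ne\emptyset$, and let $\phi=\phi(x)$ be smooth. At some minimum point $x$ of $\phi$ on $\mathcal R_t^\delta$, there is $(b,\sigma)\in F^\delta(t,x)$ with $\sigma^TD\phi(x)=0$.*

*Proof.* Minimize $\phi(x)+j(s-t)$ over the compact set $\mathcal R^\delta\cap\{s\ge t\}$. As $j\to\infty$, a subsequence of minimizers tends to a point $(t,x)$, where $x$ minimizes $\phi$ on $\mathcal R_t^\delta$. Apply Lemma 3.2(i) at the minimizers and pass to the limit. ∎

### 3.2. An exhaustion of the non-reachable set

For $\delta>0$ and $0<\eta<\infty$, define the closed subsets of $[0,T]\times\mathbb R^d$
$$Z^\infty=\{(s,y):d_{\mathcal K}(y)\ge\delta\}\cup\{(T,y):d_{\mathcal C}(y)\ge\delta\},\qquad Z^\eta=Z^\infty\cup\{e^sv^\delta(s,y)\ge\eta\}. \tag{3.2}$$
A point of $Z^\eta\setminus Z^\infty$ has $s<T$ and $d_{\mathcal K}(y)<\delta$.

**Lemma 3.4.** *Let $z=(s,y)\in Z^\eta\setminus Z^\infty$.*

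*(i) The point $z$ lies in the closure of $\bigcup_{\eta'>\eta}Z^{\eta'}$.*

*(ii) Suppose that $\phi|_{Z^\eta}$ has a local maximum at $z$ and $D\phi(z)\ne0$. If $(\hat b,\hat\sigma)\in F^{\delta'}(z)$ for some $\delta'<\delta$, and $\hat\sigma^TD\phi(z)=0$, then $\mathcal L^{\hat b,\hat\sigma}\phi(z)\le0$.*

*Proof.* Start the $\delta$-system at $z$ with any control. Let $\tau>s$ be its exit time from a small space-time ball around $z$. Since $v^\delta(z)>0$, (2.2) gives
$$\mathbb E\big[e^\tau v^\delta(\tau,X(\tau))\big]>e^sv^\delta(z)\ge\eta. \tag{3.3}$$
This proves (i).

Suppose that the inequality in (ii) fails. Let $\Pi$ be the orthogonal projection onto $(D\phi)^\perp$, and solve $dX=\hat b\,dt+\Pi(t,X)\hat\sigma\,d\mathcal B$ up to $\tau$. If the ball is small, this is a trajectory of the $\delta$-system. Along it, $\phi(t,X(t))$ has positive drift and no martingale part. Hence $(\tau,X(\tau))\notin Z^\eta$ almost surely, which contradicts (3.3). ∎

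## 4. Numerical approximation

Fix an integer $m\ge1$. Choose nodes $\xi_1,\dots,\xi_q$ on the sphere $\{|\xi|=\sqrt p\}\subset\mathbb R^p$ and weights $\omega_k>0$. We require that this rule be symmetric under $\xi\mapsto-\xi$, and exact up to degree $2m+1$ for the uniform probability on the sphere. Such rules exist by Carathéodory's theorem. The nodes $\pm\sqrt p\,\mathbf e_i$ of [6] qualify for $m=1$, and for every $m$ if $p=1$.

We have $\sum\omega_k=1$, $\sum\omega_k\xi_k=0$ and $\sum\omega_k\xi_k\xi_k^T=I$. With the symmetry, this gives
$$|y|\le\max_{1\le k\le q}\,y\cdot\xi_k\qquad(y\in\mathbb R^p). \tag{4.1}$$

Let $h=T/N\le1$ and $\mathcal G=\{0,h,\dots,T\}\times\Delta x\,\mathbb Z^d$. Add the weight $\omega_0=1$, and define the space-time steps
$$w_0(z,u)=\big(h,\ hb(z,u)\big),\qquad w_k(z,u)=\big(0,\ \sqrt h\,\sigma(z,u)\xi_k\big)\quad(1\le k\le q).$$

*Definition 4.1.* Let $0<\delta\le1$. A grid point $z=(t,x)$ with $t<T$ is *$\delta$-supported* by $S\subset\mathcal G$ if there are $u\in U$ and $e_0,\dots,e_q\in\mathbb R^d$ such that
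$$z+w_k(z,u)+(0,e_k)\in S,\quad |e_k|\le\delta\sqrt h\quad(0\le k\le q),\qquad \Big|\sum_{k=0}^q\omega_ke_k\Big|\le\delta h. \tag{4.2}$$

**Elimination scheme**

1. Let $S^{(0)}$ consist of the grid points $(t,x)$ such that $x\in\mathcal K^\delta$, and also $x\in\mathcal C^\delta$ if $t=T$.
2. Obtain $S^{(j+1)}$ from $S^{(j)}$ by deleting the points with $t<T$ that are not $\delta$-supported by $S^{(j)}$.
3. Set $\mathcal S^\delta=\bigcap_jS^{(j)}$.

As in the game of Kohn and Serfaty [12], every node must be safe. The displacements $e_k$ let the stencil bend along a curved boundary, and the last condition in (4.2) limits the drift they create. The diffusion nodes lie on the current time level. Deletions can therefore travel arbitrarily far in one time step, as a diffusion does with positive probability.

Each point has finitely many possible nodes. Hence $\mathcal S^\delta$ is the largest subset of $S^{(0)}$ that supports all its own points with $t<T$.

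**Lemma 4.2.** *After increasing $C_0$, now depending on $M$ and $p$, estimate (2.3) holds for $\mathcal S^\delta$ and grid times $t,s$. In particular, $\mathcal S^\delta$ is finite.*

*Proof.* Choose a stencil (4.2) at each point of $\mathcal S^\delta$ with $t<T$. Run the Markov chain that jumps to the $k$-th node with probability $\omega_k/2$. Its spatial steps have size at most $C\sqrt h$ and conditional mean of norm at most $(M+1)h/2$. The number of steps needed to go from time $t$ to time $s$ has mean $2(s-t)/h$. The expected distance between the endpoints is therefore at most $(M+1)(s-t)+C\sqrt{s-t}$. ∎

*Remark 4.3.* Lemma 4.2 gives an a priori bounded region containing $\mathcal S^\delta$. Started on the part of $S^{(0)}$ in this region, the elimination terminates and gives the same set.

One may also replace $U$ by a finite subset that approximates $b$ and $\sqrt p\,\sigma$ uniformly within $\delta/2$. The output then lies between $\mathcal S^{\delta/2}$ and $\mathcal S^\delta$. For fixed data that are Lipschitz in $u$, and a fixed stencil, the number of operations is thus polynomial in $1/h$, $1/\Delta x$ and $1/\delta$.

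## 5. Error bounds for the elimination scheme

**Theorem 5.1.** *Assume (H1) and (H2). There is $\kappa\ge1$, depending only on $M,d,p,m$, with the following property. If*
$$\kappa\Big(h^{\frac{m}{4m+2}}+\frac{\Delta x}{h}\Big)\le\delta\le\frac1\kappa, \tag{5.1}$$
*then, at every grid time $t$,*
$$\{x\in\Delta x\,\mathbb Z^d:\ \operatorname{dist}(x,\mathcal R_t)\le\delta/\kappa\}\ \subset\ \mathcal S_t^\delta\ \subset\ \mathcal R_t^{\kappa\delta}. \tag{5.2}$$

Together with Proposition 2.1, this shows that $\mathcal S_0^\delta\to\mathcal R_0$ in the Hausdorff distance as $\delta\to0$ under (5.1). If $\mathcal R_0$ is empty, then $\mathcal S_0^\delta$ is eventually empty.

### 5.1. Separation over short times

Let $r>0$ satisfy
$$h\le r^{4+2/m},\qquad \Delta x\le rh. \tag{5.3}$$
In particular, $\sqrt h\le r^2$ when $r\le1$. In this section, $C$ denotes constants depending only on $M,d,p,m$. We choose $\Gamma\ge30$ large compared with these constants, and then take $r\le r_0$, with $r_0$ small in terms of them and of $\Gamma$. Put
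$$c_0=pM^2+\sqrt d,\qquad \Lambda=\max\{20C_0^2,\ 40(M+2c_0)\},\qquad\theta=r^2/\Lambda .$$

We prove the two inclusions together, by separating a set $A$ from each member $Z$ of a monotone family.

- **Case I:** $A=\mathcal R$ and $Z=\mathcal G\setminus S^{(j)}$, $j\ge0$, where the scheme has tolerance $\Gamma r$.
- **Case II:** $A=\mathcal S^r$ and $Z=Z^\eta$, $0<\eta\le\infty$, where (3.2) is taken with $\delta=\Gamma r$.

Let $Z^*$ be the smallest member of the family. We speak of *$A$-times* and *$Z$-times*. These are the grid times for the discrete set, and all times in $[0,T]$ for the other one. Both cases have the following properties.

**(a)** $A$ is compact, $A_t\subset\mathcal K^r$ and $A_T\subset\mathcal C^r$. If $x\in A_t$ and $s\in[t,t+20\theta]$ is an $A$-time, then $\operatorname{dist}(x,A_s)\le r$.

**(b)** $Z_T=Z^*_T$. Each $(s,y)\in Z^*$ has $d_{\mathcal K}(y)\ge\Gamma r$, or has $s=T$ and $d_{\mathcal C}(y)\ge\Gamma r$.

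**(c)** If $t<T$ and $r\le\operatorname{dist}(y,A_t)<\infty$, there are a nearest point $x\in A_t$ and $u\in U$ with $|\sigma(t,x,u)^Tn|\le Cr$, where $n=(y-x)/|y-x|$.

Property (a) follows from Proposition 2.1 and Lemma 4.2, and (b) from the definitions. In Case I, (c) is Lemma 3.3 with $\phi=|\cdot-y|^2$.

For (c) in Case II, take a stencil supporting a nearest point $x$. For $k\ge1$, the node $x+\sqrt h\sigma\xi_k+e_k$ is no closer to $y$ than $x$ is. Hence $n\cdot(\sqrt h\sigma\xi_k+e_k)\le Ch/r$. This gives $\sigma^Tn\cdot\xi_k\le Cr$, and (4.1) applies.

**Lemma 5.2.** *Let $t<T$ and $3r\le R\le24r$. Let $s_0\le s_1$ be $Z$-times within $20\theta$ of $t$. Then*
$$\operatorname{dist}(A_t,Z_{s_1})>R\quad\Longrightarrow\quad\operatorname{dist}(A_t,Z_{s_0})>R-r .$$

*Proof.* We may assume $A_t\neq\emptyset$. Set $R(s)=R-r(s_1-s)/(40\theta)$, so that $R(s)\ge R-r\ge2r$ on $[s_0,s_1]$ and $R'=\Lambda/(40r)$. It suffices to show that $Z$ does not meet
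$$Q=\{(s,y):\ s_0\le s\le s_1,\ \operatorname{dist}(y,A_t)\le R(s)\}.$$
The sections of $Q$ lie in $\mathcal K^{25r}$, and $Q_{s_1}$ does not meet $Z_{s_1}$.

Consider $(s,y)\in Q$ with $s<s_1$. When $\operatorname{dist}(y,A_t)\ge r$, take $x,u,n$ from (c) and put
$$b=b(s,y,u),\qquad \hat\sigma=(I-nn^T)\sigma(s,y,u).$$
By (H1) and (c), $|\hat\sigma-\sigma(s,y,u)|\le Cr$.

*Case I.* We show that a grid point $(s,y)$ as above is $\Gamma r$-supported by $Q\cap\mathcal G$. If $\operatorname{dist}(y,A_t)<r$, round the nodes of any control to the grid.

Otherwise, round to the grid the points
$$y+hb+c_0\tfrac hr\,n\ \text{ at time }s+h,\qquad y+\sqrt h\,\hat\sigma\xi_k-c_0\tfrac hr\,n\ \text{ at time }s .$$
The terms in $c_0$ cancel in the weighted sum, so the bounds in (4.2) hold. Since $\hat\sigma\xi_k\perp n$, a rounded node at time $s$ is at distance at most
$$|y-x|-c_0h/r+pM^2h/r+\sqrt d\,\Delta x\le|y-x|$$
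from $x$. The node at time $s+h$ is at distance at most $|y-x|+(M+2c_0)h/r\le R(s+h)$ from $x$. Thus all nodes lie in $Q$. By induction, $Q\cap\mathcal G\subset S^{(i)}$ for every $i\le j$.

*Case II.* We show that $Q$ is $\Gamma r$-viable at $(s,y)$. Let $\phi|_Q$ have a forward minimum there. If $\operatorname{dist}(y,A_t)<R(s)$, then $D\phi=0$, $D^2\phi\ge0$ and $\partial_t\phi\ge0$, so any control works.

Otherwise, $(s,y)$ is on the boundary of the expanding ball of center $x$ and radius $R(\cdot)$, which lies in $Q$. Hence, for some $\lambda\ge0$,
$$D\phi=-\lambda n,\qquad\partial_t\phi\ge\lambda R',\qquad D^2\phi\ge-\frac{\lambda}{R(s)}I\ \text{ on }n^\perp .$$
Therefore $\hat\sigma^TD\phi=0$ and $\mathcal L^{b,\hat\sigma}\phi\ge\lambda\big(R'-M-M^2/(4r)\big)\ge0$. Lemma 3.2(ii) now gives $e^sv^{\Gamma r}<\eta$ on $Q$. ∎

### 5.2. Exclusion of contacts

We use the space-time coordinates $(rt/\theta,x)$. The norm $\|\cdot\|$, the gradient $\nabla$ and Lebesgue measure refer to these coordinates. For $Z$ in the family, define on $\mathbb R^{1+d}$
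$$V(t,x)=25r\wedge\inf_{(s,y)\in Z}\Big[|x-y|+r\frac{(t-s)^2}{\theta^2}\Big]. \tag{5.4}$$
Because of the truncation, $V$ is $11$-Lipschitz for $\|\cdot\|$.

Fix a smooth even $\zeta\ge0$, supported in the open unit ball, with $\int\zeta^{2m}=1$. Set
$$\ell=r^2,\qquad\rho=\ell^{-d-1}\zeta(\cdot/\ell)^{2m},\qquad W=V*\rho .$$
Let $A'=A\cap\{t<T\}$, which we may assume to be nonempty. We measure the gap between $A$ and $Z$ by
$$\Theta(Z)=\inf_{a\in A'}\ \inf_{w\in\mathbb R^{1+d}}\Big[W(a+w)+\frac{100}{r}\|w\|^2\Big]. \tag{5.5}$$
The Lipschitz bound shows that the inner infimum is attained with $\|w\|\le r/9$, and that it differs from $V(a)$ by at most $r/2$.

**Proposition 5.3.** *In both cases, $\Theta(Z)\notin[10r,11r]$ for every $Z$ in the family.*

*Proof.* Suppose that $10r\le\Theta(Z)\le11r$.

*Step 1: location of the contact.* Let $(t,x)\in A'$ with $t\ge T-10\theta$. By (a) and (b), $\operatorname{dist}(A_t,Z_T)>24r$. Lemma 5.2 gives $\operatorname{dist}(A_t,Z_s)>23r$ for $|s-t|\le5\theta$, so $V(t,x)\ge23r$. By compactness, (5.5) is therefore attained at a pair $(a,w)$ with $a=(\bar t,\bar x)$ and $\bar t<T-10\theta$.

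We have $V\ge9.5r$ on $A'$ and $h\le\theta/2$. Hence $\operatorname{dist}(A_t,Z_s)>9r$ whenever $t<T$ and $|t-s|\le h$. It follows that
$$\operatorname{dist}(\bar x,Z_s)>8r\qquad\text{for }|s-\bar t|\le5\theta. \tag{5.6}$$
Indeed, for $s\ge\bar t$, use (a) with an $A$-time in $[s,s+h]$. For $s<\bar t$, use Lemma 5.2 with a $Z$-time $s_1\in[\bar t,\bar t+h]$.

Put $\bar z=a+w$, and let $B_i$ be the closed ball of center $\bar z$ and radius $i\ell$. If $z\in B_{10}$, then $\|z-a\|\le r/2$ and $V(z)\le12r$. By (5.6) and (b), every minimizer $(s,y)$ in (5.4) for such a point satisfies
$$|s-\bar t|\le5\theta,\qquad8r\le|y-\bar x|\le13r,\qquad(s,y)\notin Z^*. \tag{5.7}$$
In particular, the coefficients at $(s,y)$ and at $a$ differ by at most $Cr$. Also, on $B_{10}$, $V$ is an infimum of smooth functions with Hessians at most $(2/r)I$. Thus $V-\|\cdot\|^2/r$ is concave there.

*Step 2: flatness.* Let $W_1$ be the first order Taylor polynomial of $W$ at $\bar z$, and let $\nu=DW(\bar z)$. Minimality with respect to $w$ gives
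$$W\ge W_1-100\|\cdot-\bar z\|^2/r .$$
The function $f=V-W_1-\|\cdot-\bar z\|^2/r$ is concave on $B_{10}$. By Jensen's inequality, $f\ge f*\rho\ge-C\ell^2/r$ on $B_9$.

Since $f*\rho(\bar z)\le0$, there is $z_0\in B_1$ with $f(z_0)\le0$. For $z\in B_7$, concavity gives $f(z)\le2f(z_0)-f(2z_0-z)\le C\ell^2/r$. Using the interior Lipschitz bound for concave functions, we obtain
$$|V-W_1|\le C\ell^2/r\ \text{ on }B_7,\qquad V-W_1\text{ is }Cr\text{-Lipschitz on }B_6. \tag{5.8}$$
Consequently,
$$|\nabla^kW|\le C_k\,\ell^{2-k}/r\quad\text{on }B_5,\qquad k\ge2. \tag{5.9}$$
Let $z=(t,x)\in B_5$ have a minimizer $(s,y)$ in (5.4). The vector $n=(x-y)/|x-y|$ is a spatial supergradient of $V$ at $z$. Hence (5.8) gives
$$|n-\nu|\le Cr. \tag{5.10}$$

*Step 3: consistency for subsolutions.* Fix $u\in U$, and evaluate $b,\sigma,w_k$ at $(a,u)$. Write
$$\mathcal L=\mathcal L^{b,\sigma},\qquad\mathcal L_h\phi=\frac1h\sum_{k=0}^q\omega_k\big(\phi(\cdot+w_k)-\phi\big),\qquad G=-\mathcal LW .$$
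We prove two implications.

**(A)** If $\gamma\ge0$ and $\mathcal L_hV\le-\gamma$ on $B_4$, then $\mathcal LW(\bar z)\le-\gamma/2+Cr$.

**(B)** If $\mathcal LV\le0$ in distributions inside $B_4$, then $\mathcal L_hW(\bar z)\le-G(\bar z)/2+Cr$. Moreover, $G\le2G(\bar z)+Cr$ on each segment $[\bar z,\bar z+w_k]$.

Put $\varepsilon=\sqrt h/\ell$. By (5.3), $\varepsilon^{2m}\le r^2$. Also $\|w_0\|\le Ch/r$, and $\|w_k\|\le C\varepsilon\ell\le\ell/2$ for all $k$.

Split $\mathcal L=\partial+L$, where $\partial=\partial_t+b\cdot D$. Call an operator *small* if it is a polynomial in $\sqrt h\,\nabla$ without constant term, with degree and coefficients bounded by $C$. Both $hL$ and $h\partial=w_0\cdot\nabla$ are small.

The spherical mean of $(\sigma\xi\cdot D)^i$ vanishes for odd $i$, and is a multiple of $L^{i/2}$ for even $i$. Taylor's formula and (5.9) therefore give, at $\bar z$,
$$\mathcal L_hW=\mathcal LW+\sum_{i=2}^mc_i\,h^{i-1}L^iW+O\Big(\frac h{r^3}+\frac{\varepsilon^{2m}}r\Big),$$
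where $c_i$ depends only on $i$ and $p$. The remainder is $O(r)$. Now
$$L^2=(L-\partial)\mathcal L+\partial^2,\qquad |(hL)^{i-2}h\,\partial^2W|\le Ch/r^3\le Cr .$$
With the small operator $P=\sum_{i=2}^mc_i(hL)^{i-2}(hL-h\partial)$, we get
$$\mathcal L_hW(\bar z)=(1+P)\mathcal LW(\bar z)+O(r). \tag{5.11}$$
This calculation uses only (5.9), so it also applies to $P^iW$. Define the small operator $P'$ by $1+P'=\sum_{i=0}^{2m-1}(-P)^i$. We have $(1+P')(1+P)=1-P^{2m}$ and $|P^{2m}\mathcal LW|\le C\varepsilon^{2m}/r$. Hence
$$\mathcal LW(\bar z)=(1+P')\mathcal L_hW(\bar z)+O(r). \tag{5.12}$$

Next, $|\nabla^k\zeta^{2m}|\le C_k\zeta^{(2m-k)_+}$. By Young's inequality, for any small operator $\tilde P$ and any $\|w'\|\le C\varepsilon\ell$,
$$|\tilde P\rho|\le\tfrac12\rho+Cr^2\ell^{-d-1},\qquad\rho(\cdot+w')\le2\rho+Cr^2\ell^{-d-1}. \tag{5.13}$$

Let $\mu$ be the nonnegative measure $-\mathcal L_hV$ in (A), or $-\mathcal LV$ in (B). Test it against a cutoff at scale $\ell$, equal to one on $B_2$ and supported in $B_3$. The adjoint of either operator, applied to the cutoff, is bounded by $C\ell^{-2}$. Also $|\mathcal L_hW_1|=|\mathcal LW_1|\le C/r$. Thus (5.8) gives
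$$\mu(B_2)\le C\ell^{d+1}/r .$$
Integrating (5.13) against $\mu$ yields
$$(1+\tilde P)(\mu*\rho)(\bar z)\ge\tfrac12\,\mu*\rho(\bar z)-Cr,\qquad\mu*\rho(\bar z+w')\le2\,\mu*\rho(\bar z)+Cr .$$
Now (A) follows from (5.12), and (B) from (5.11).

*Step 4: contradiction in Case I.* The function $W(\cdot+w)$ has a local minimum on $\mathcal R$ at $a$. By Lemma 3.2(i), we can choose $u$ so that
$$\sigma^T\nu=0,\qquad\mathcal LW(\bar z)\ge0 .$$
We claim that $\mathcal L_hV\le-\Gamma r/2$ on $B_4$. By (A), this gives $0\le-\Gamma r/4+Cr$, which is false for large $\Gamma$.

Suppose that the claim fails at $z=(t,x)\in B_4$. Let $(s,y)$ and $n$ be as in (5.10), and put $\Delta_k=V(z+w_k)-V(z)$. Then $|\Delta_k|\le Cr\sqrt h$. For $k\ge1$, this follows from (5.8) and $\sigma^T\nu=0$. For $k=0$, it follows from $\|w_0\|\le Ch/r$. After lowering $\Delta_0$ if necessary, we have
$$V(z+w_k)\ge V(z)+\Delta_k,\qquad|\Delta_k|\le Cr\sqrt h,\qquad-\tfrac12\Gamma rh\le\sum_{k=0}^q\omega_k\Delta_k\le0. \tag{5.14}$$

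Set $z_k=(s,y)+w_k-(0,\Delta_kn)$. Its time is a grid time. In that time slice, consider the open ball of radius $|x-y|+\Delta_k\ge6r$ centered at the spatial component of $z+w_k$. By (5.4) and the first inequality in (5.14), this ball does not meet $Z$. Since $z_k$ lies on its boundary, there is a grid point $z_k'\notin Z$ in the same slice, within $2\sqrt d\,\Delta x$ of $z_k$.

Write $z_k'=(s,y)+w_k((s,y),u)+(0,e_k)$. By (5.3), (5.7), (5.14) and $\sum_{k\ge1}\omega_k\xi_k=0$,
$$|e_k|\le Cr\sqrt h,\qquad\Big|\sum_{k=0}^q\omega_ke_k\Big|\le\tfrac12\Gamma rh+Crh .$$
Thus $(s,y)$ is $\Gamma r$-supported by $S^{(j)}$, and hence by every earlier iterate. It belongs to $S^{(0)}$ by (5.7), so it cannot have been deleted. This contradicts $(s,y)\in Z$ and proves the claim.

*Step 5: contradiction in Case II.* Choose $u,e_0,\dots,e_q$ supporting $a$ in $\mathcal S^r$. The nodes lie in $A'$, so
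$$W(\bar z+w_k+(0,e_k))\ge W(\bar z)\qquad(0\le k\le q). \tag{5.15}$$
For $k\ge1$, this and (5.9) give $-\sigma^T\nu\cdot\xi_k\le Cr$. By (4.1), $|\sigma^T\nu|\le Cr$.

We claim that, for every constant matrix $E$ with $|E|\le\Gamma r/2$,
$$\mathcal L^{b,\sigma+E}V\le-\Gamma r/2\quad\text{in distributions inside }B_4. \tag{5.16}$$
Since $V$ is semiconcave, the singular part of its Hessian is nonpositive. It suffices to check (5.16) almost everywhere. By Alexandrov's theorem, at almost every $z$, $V$ has a second order expansion and its gradient is differentiable. Fix such a point, with $(s,y)$ and $n$ as in (5.10). Then $DV(z)=n$, and differentiating $|DV|=1$ gives $D^2V(z)n=0$.

If $(s,y)+w'\in Z$, then $V(z+w')\le V(z)$ by (5.4). Take the second order Taylor polynomial of $V(z+w')$, and subtract an arbitrarily small multiple of $\|w'\|^2$. The result, as a function of $(s,y)+w'$, has a local maximum on $Z$ at $(s,y)$. Put
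$$\hat b=b+\tfrac12\Gamma r\,n,\qquad\hat\sigma=(I-nn^T)(\sigma+E).$$
By (5.7) and (5.10), this pair lies in $F^{3\Gamma r/4}(s,y)$. Lemma 3.4(ii) gives
$$0\ge\mathcal L^{\hat b,\hat\sigma}V(z)=\mathcal L^{b,\sigma+E}V(z)+\Gamma r/2,$$
which proves (5.16).

Convolve (5.16) with $\rho$, and maximize the term linear in $E$ over $|E|\le\lambda r$, where $\lambda=\Gamma^{1/3}$. Since $|D^2W|\le C/r$, we obtain on $B_2$
$$G\ \ge\ \tfrac12\Gamma r+\lambda r|D^2W\sigma|-C\lambda^2r\ \ge\ \tfrac14\Gamma r+\lambda r|D^2W\sigma|. \tag{5.17}$$
Integrate $D^2W\sigma\xi_k$ along $[\bar z,\bar z+w_k]$ and use (B). For $k\ge1$, this gives
$$|DW(\bar z+w_k)-\nu|\le\frac{C\sqrt h}{\lambda r}\big(G(\bar z)+r\big).$$
For $k=0$, (5.9) bounds the left side by $Ch/r^2\le C\sqrt h$.

Finally, sum (5.15) with weights $\omega_k/h$ and expand in $e_k$. The quadratic remainders are $O(r)$, because $|e_k|\le r\sqrt h$. Using (4.2) and (B),
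$$\begin{aligned}
0&\le\mathcal L_hW(\bar z)+\frac1h\,\nu\cdot\sum_{k=0}^q\omega_ke_k+\frac1h\sum_{k=0}^q\omega_k|DW(\bar z+w_k)-\nu|\,|e_k|+Cr\\
&\le-\Big(\frac12-\frac C\lambda\Big)G(\bar z)+Cr .
\end{aligned}$$
For large $\Gamma$, (5.17) makes the last expression at most $-\Gamma r/16+Cr<0$. This is a contradiction. ∎

### 5.3. Proof of Theorem 5.1

For $Z=Z^*$, properties (a) and (b) give $V=25r$ on $A'$. Hence $\Theta(Z^*)\ge24r$. We show that $\Theta$ cannot jump over the interval $[10r,11r]$ as $Z$ grows.

*First inclusion.* In Case I, a point deleted in round $j+1$ is within $\|\cdot\|$-distance $C\sqrt h$ of $\mathcal G\setminus S^{(j)}$. Otherwise, the rounded nodes of any control would support it. Thus $V$ and $\Theta$ decrease by at most $C\sqrt h<r$ in one round.

By Proposition 5.3, $\Theta>11r$ in every round, so $V\ge10r$ on $A'$. At a grid time $t<T$, every grid point at distance less than $10r$ from $\mathcal R_t$ therefore belongs to $\mathcal S_t^{\Gamma r}$. At $t=T$, this holds by definition.

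*Second inclusion.* In Case II, $V$ depends continuously on $\eta\in(0,\infty)$ at each point. Continuity from the left follows from $Z^\eta=\bigcap_{\eta'<\eta}Z^{\eta'}$ and local compactness. Continuity from the right follows from Lemma 3.4(i).

These functions are uniformly Lipschitz, and (5.5) involves only a bounded region. Hence $\Theta(Z^\eta)$ is continuous in $\eta$, and equals $\Theta(Z^*)$ for large $\eta$. By Proposition 5.3, it exceeds $11r$ for all $\eta>0$. So $A'$ meets no $Z^\eta$, which means that $v^{\Gamma r}=0$ on $A'$. At $t=T$ this is immediate, and therefore $\mathcal S^r\subset\mathcal R^{\Gamma r}$.

Take $\kappa=\max\{\Gamma,1/r_0\}$. Use $r=\delta/\Gamma$ for the first inclusion and $r=\delta$ for the second. In both cases, (5.1) implies (5.3) and $r\le r_0$. ∎

### 5.4. Almost sure maximum costs

The backward bound becomes a bound on a value function when nearly tangent noise can be made tangent.

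**(H3)** For all $z,u$ and every unit vector $n$, there is $u'\in U$ with $\sigma(z,u')^Tn=0$ and
$$|b(z,u')-b(z,u)|+|\sigma(z,u')-\sigma(z,u)|\le M|\sigma(z,u)^Tn| .$$

For example, (H3) holds when $b=0$ and $\sigma=u$ ranges over the $d\times p$ matrices with orthonormal columns, with $p<d$. It suffices to rotate one direction of the range of $u$. This is the system that represents mean curvature flow in codimension $d-p$ [7, 19].

Let $\psi,g$ be $1$-Lipschitz, with $\psi(x)\to\infty$ as $|x|\to\infty$. Write $\mathcal R[c]$ and $\mathcal S^\delta[c]$ for the sets associated with $\mathcal C=\{\psi\le c\}$ and $\mathcal K=\{g\le c\}$. They are empty by convention if either sublevel set is empty. Define
$$v_\infty(z)=\inf\{c:z\in\mathcal R[c]\},\qquad v_\infty^h(z)=\inf\{c:z\in\mathcal S^\delta[c]\}.$$
Thus $v_\infty$ is the best bound that can be guaranteed for $\psi(X(T))\vee\max_sg(X(s))$, in the sense of (1.2).

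**Corollary 5.4.** *Assume (H1), (H3) and (5.1). Then $0\le v_\infty-v^h_\infty\le C\delta$ on $\mathcal G$, where $C$ depends only on $M,d,p,m,T$.*

*Proof.* By Theorem 5.1 and Proposition A.1,
$$\mathcal R[c]\cap\mathcal G\subset\mathcal S^\delta[c]\subset\mathcal R[c+C\delta].\qquad ∎$$

## 6. Examples

### 6.1. The exponent cannot exceed $1/4$

**Proposition 6.1.** *For each $p$ and each stencil of Section 4, there are fixed data in $\mathbb R^4$ satisfying (H1) and (H2), with the following property. If $h$ is small and $\delta\le h^{1/4}/24$, then for any $\Delta x$ some point of $\mathcal R_t$ is at distance at least $h^{1/4}/2$ from $\mathcal S_t^\delta$. This holds at every grid time $t<T$ if $p\ge2$, and at $t=T-h$ if $p=1$.*

Consequently, Theorem 5.1 is false with any exponent larger than $1/4$ in (5.1).

*Proof.* Use orthonormal coordinates $(\xi^1,\dots,\xi^p)$ in which $\pm(\sqrt p,0,\dots,0)$ are nodes. Set $\xi^2=0$ if $p=1$. Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^2$, and let the control be a pair $(u',u'')$ of unit vectors. Take $T=1$, $b=0$ and
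$$\sigma(u)\xi=(\xi^1u',\xi^2u''),\qquad\mathcal K=\{|x'|\le|x''|\},\qquad\mathcal C=\mathcal K\cap\{|x''|\le1\}.$$
The feedback $u'\perp X'$, $u''\perp X''$ makes $|X'|^2$ grow at rate one. The same holds for $|X''|^2$ when $p\ge2$, while $X''$ is constant when $p=1$. By continuity of $v$, the set $\mathcal R_t$ contains the origin if $p\ge2$. If $p=1$, it contains the points $(0,x'')$ with $|x''|=\sqrt{T-t}$.

Let $t<T$ and $\mathcal S_t^\delta\ne\emptyset$. Let $y$ maximize the $3$-Lipschitz function $\phi(x)=|x'|-2|x''|$ on $\mathcal S_t^\delta$. The two distinguished nodes of a supporting stencil give
$$\sqrt{|y'|^2+h}-|y'|\le3\delta\sqrt h,$$
so $|y'|\ge\sqrt h/(12\delta)$. On $\mathcal K^\delta$ we have $\phi(x)\le4\delta-|x'|$. Every $x\in\mathcal S_t^\delta$ therefore satisfies
$$|x|\ge-\tfrac12\phi(x)\ge-\tfrac12\phi(y)\ge\frac{\sqrt h}{24\delta}-2\delta\ge\tfrac{11}{12}h^{1/4}.$$
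At the stated times, $\mathcal R_t$ contains a point of norm at most $\sqrt h$. The result follows. ∎

### 6.2. Thresholding the value function

Take $d=p=2$, $T=1$ and no control. Let $\Sigma$ be the unit circle centered at $o=(10,0)$, and let $\mathcal C=\mathcal K=\Sigma\cup[-1,1]^2$. Choose smooth compactly supported $b$ and $\sigma=(\sigma_1,\sigma_2)$ such that
$$(b,\sigma_1,\sigma_2)=\begin{cases}\big(-\tfrac12(x-o),\ (x-o)^\perp,\ 0\big)&\text{if }|x-o|\le3,\\ \big(0,\ 0,\ (x_2,0)\big)&\text{if }x\in[-3,3]^2.\end{cases}$$
Then $\mathcal R_0=\Sigma\cup([-1,1]\times\{0\})$. At time zero, the semi-discrete scheme of [6] gives
$$\vartheta_h(x,y)=\mathbb E\Big[y\vee\max_{0\le i\le N}d_{\mathcal K}(X_i)\Big].$$
Here $X_0=x$, and $X_{i+1}$ is chosen uniformly among the four values $X_i+hb(X_i)\pm\sqrt{2h}\,\sigma_k(X_i)$, $k=1,2$.

We consider two ways of extracting a set. The first thresholds the approximation of $v$. The second is the rule printed in [6, (6.3)], for which no convergence is claimed there. We write $d_H$ for the Hausdorff distance.

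**Proposition 6.2.** *In this example, for small $h$ and every $\epsilon\ge0$,*
$$d_H\big(\{\vartheta_h(\cdot,0)\le\epsilon\},\mathcal R_0\big)\ge\frac1{3\sqrt{|\log h|}},\qquad d_H\big(\{\vartheta_h(\cdot,\epsilon)\le\epsilon\},\mathcal R_0\big)\ge\frac1{12}.$$
*Under (5.1), $d_H(\mathcal S_0^\delta,\mathcal R_0)\le C\sqrt\delta$.*

*Proof.* Let $d_\Sigma(x)\le1/2$. With probability $1/2$, the first step is a pure drift step and changes $|X-o|$ by at least $h/4$. Hence $\vartheta_h(x,0)\ge h/16$. If $\epsilon<h/16$, the first distance is therefore at least $1/2$.

Starting from $(0,x_2)$, the walk leaves the square with probability at most $2e^{-1/(4x_2^2)}$, by the maximal Azuma–Hoeffding inequality. It always stays in a fixed bounded set. For $x_2=\frac13|\log h|^{-1/2}$, this gives $\vartheta_h((0,x_2),0)\le Ch^{9/4}\le h/16$. This proves the first bound when $\epsilon\ge h/16$.

If $d_\Sigma(x)\le1/2$, the path made only of drift steps has positive probability and changes $|X-o|$ by more than $1/6$. For $\epsilon<1/12$, the second set thus contains no such point. For $\epsilon\ge1/12$, it contains the stationary point $(13/12,0)$. This proves the second bound.

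For the last assertion, let $\delta$ be small. Apply Lemma 3.3 to a function $\phi$ equal to $1$ near $\Sigma$ and to $-x_2^2/2-3\delta x_1$ near the square. The minimum point lies near the square, and satisfies
$$3\delta(x_2+E_1)+x_2E_2=0\qquad\text{with }|E_1|,|E_2|\le\delta .$$
Hence $|x_2|\le3\delta/2$ there, and $\phi\ge-C\delta$ on $\mathcal R_0^\delta$. It follows that $\mathcal R_0^\delta$ lies within $C\sqrt\delta$ of $\mathcal R_0$. Theorem 5.1 completes the proof. ∎

## Appendix A. Stability under the tangency condition

**Proposition A.1.** *Assume (H1)–(H3), and let $0<\delta\le1$. Then $\mathcal R^\delta$ is contained in the reachable set of the unperturbed system with target $\mathcal C^{C\delta}$ and constraint $\mathcal K^{C\delta}$, where $C=C(M,T)$.*

*Proof.* Let $f(t,x)=\operatorname{dist}(x,\mathcal R_t^\delta)$, which is lower semicontinuous. Choose a bounded smooth function $\chi$ that vanishes on $[0,\delta]$ and has $\chi'>0$ on $(\delta,\infty)$. Set $\chi(\infty)=\sup\chi$. We claim that $\tilde v=\chi(e^{-\lambda t}f)$ is a forward supersolution for the unperturbed system, for some $\lambda=\lambda(M)$.

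Where $f=\infty$, the function $\tilde v$ is locally constant. Where $\tilde v(t,x)=0$, estimate (2.3) gives
$$\tilde v(s,y)=O\big((|y-x|+\sqrt{s-t})^3\big)\qquad(s\ge t).$$
A test function from below then has $D\phi=0$, $D^2\phi\le0$ and $\partial_t\phi\le0$, as required.

At any other point $(t,x)$, a test function can be written as $\chi(e^{-\lambda t}\phi)$, where $\phi$ touches $f$ from below for times $s\ge t$. Let $y\in\mathcal R_t^\delta$ be nearest to $x$. Put $R=|x-y|\ge\delta$ and $n=(x-y)/R$. Then $D\phi=n$ and $D^2\phi\le I/R$ at $(t,x)$.

The quadratic function $\pi(\xi)=n\cdot\xi+|\xi-Rn|^2/R$ dominates $|\xi|$. Define
$$\Psi(s,y')=\min_{x'\text{ near }x}\big[\pi(x'-y')-\phi(s,x')\big].$$
The minimum is nondegenerate, so $\Psi$ is smooth near $(t,y)$. Its restriction to $\mathcal R^\delta$ has a forward minimum, equal to zero, at $(t,y)$. At that point, $\partial_t\Psi=-\partial_t\phi$, $D\Psi=-n$, and
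$$D^2\Psi[\xi,\xi]\le\frac2R|\xi'-\xi|^2-D^2\phi[\xi',\xi']\qquad\text{for all }\xi,\xi'. \tag{A.1}$$

Lemma 3.2(i) gives $(\hat b,\hat\sigma)\in F^\delta(t,y)$ with $\hat\sigma^Tn=0$ and $\mathcal L^{\hat b,\hat\sigma}\Psi\ge0$. By (H1), (H3) and $\delta\le R$, there is $(b',\sigma')\in F^0(t,x)$ with $\sigma'^Tn=0$ and $|b'-\hat b|+|\sigma'-\hat\sigma|\le CR$. Apply (A.1) to the columns of $\hat\sigma$ and $\sigma'$. For $\lambda$ large,
$$\mathcal L^{b',\sigma'}\phi\le|b'-\hat b|+|\sigma'-\hat\sigma|^2/R\le\lambda R .$$
Since $\sigma'^TD\phi=0$, we obtain
$$\mathcal L^{b',\sigma'}\chi(e^{-\lambda t}\phi)=\chi'e^{-\lambda t}\big(\mathcal L^{b',\sigma'}\phi-\lambda R\big)\le0 .$$
This proves the claim.

By Lemma 3.2(i), the compact set $Q=\{f\le\delta e^{\lambda t}\}$ is $0$-viable at its points with $t<T$. It contains $\mathcal R^\delta$. Apply Lemma 3.2(ii) to the unperturbed system, with $s_1=T$, $c=0$, and both sets enlarged by $3\delta e^{\lambda T}$. ∎
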